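# A Short Proof of the Accelerated Rates for Multiobjective Optimization over Probability Measures via a Single Energy Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution that serves several targets at once can be sought as a Pareto point of the Kullback–Leibler (KL) divergences to these targets. Nguyen (2026) introduced the multiobjective Wasserstein accelerated proximal gradient method (MWAPG) for this problem. Its merit function decays like $O(1/k^2)$ for convex $L$-smooth potentials, and like $O\big((1-\sqrt{m/L})^k\big)$ if they are also $m$-strongly convex. We give a shorter proof of both bounds, with the same hypotheses and constants. It uses one energy $E_k$ with a free parameter $c_k\in[0,1]$, and one recursion, $E_{k+1}\le c_kE_k$. Three choices of the parameter give the level-set property, the convex rate and the linear rate. No minimax theorem, Danskin formula or Talagrand inequality is invoked. We also show that one of the three hypotheses follows from the other two.

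## 1. Introduction

In multi-task and federated inference, each task supplies its own target $\pi_i\propto e^{-V_i}$, and one distribution has to fit all of them. This leads to the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\big(G_1(\mu),\dots,G_K(\mu)\big),\qquad G_i(\mu)=\mathrm{KL}(\mu\|\pi_i),\tag{1}$$

where minimality refers to the Pareto order. Nguyen (2026) represents measures by optimal transport maps and runs the accelerated method of Tanabe et al. (2023) on these maps. The main result of that paper is a pair of accelerated rates (Theorems 5.3 and 5.4 there), which we restate as Theorem 5.2.

Two features make the original proof long. First, each step is analysed through its dual weights, so a duality theory in infinite dimensions has to come first. Second, there are three separate inductions: one confines the iterates to a level set, and two more give the rates. We avoid the weights and merge the inductions. The merging rests on one observation: *the level-set property is the rate estimate with contraction factor one*. **This paper contributes the following.**

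**One recursion.** A single chain of inequalities bounds an energy with a free parameter (Lemma 5.1). Each of the three inductions then reduces to one linear identity. The convergence proof consists of Appendices C and D.

**Fewer tools.** Quadratic growth of a strongly convex function drives the recursion. The same fact shows that the dual update computes the proximal step (Lemma 4.1), and it gives the explicit constant in the linear rate (Corollary 5.3). Table 1 lists what is replaced.

**A redundant hypothesis.** The rates were proved under an assumption on the Pareto set, which Nguyen (2026) verifies for strongly convex potentials. We show that it holds for convex potentials too (Proposition 5.4). The proof of the rates does not depend on this addition.

## 2. Related work

**Accelerated methods for one objective.** The momentum rules are those of Nesterov (2004) and Beck & Teboulle (2009). We test the proximal inequality at a convex combination of the iterate and a comparison point, as do Tseng (2008), Chambolle & Dossal (2015) and Nguyen (2026). The averaging of two squares in our linear-rate step goes back to Nesterov's estimate sequences. Nesterov (2004, Sec. 2.3) also applies strong convexity directly to a maximum of linearized functions.

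**Multiobjective first-order methods.** Tanabe et al. (2023) introduced the subproblem used here and proved the Euclidean $O(1/k^2)$ rate with Lagrange multipliers. We take from them the signed gap $\sigma_k$ and the passage from gaps to the merit function. Chen et al. (2024) cover the convex and strongly convex cases with one scaled scheme.

The shortest convex analysis we know is in Huang (2026, Theorem 4.1 and Lemmas 4.1–4.2), where it is a step towards finer Euclidean results. It already avoids multipliers, and its two basic inequalities are the end cases $c_k=0$ and $c_k=1$ of our inequality (7) with $m=0$. It recombines them by expanding squared norms, and it obtains the level set by a separate componentwise induction. Leaving $c_k$ free removes both steps, and the same inequality then gives the linear rate as well.

**Optimization over measures.** Convexity of the entropy along generalized geodesics is proved by Ambrosio et al. (2005). We quote it, as Nguyen (2026) does. For one objective, Nylöf et al. (2026) and Ushiyama et al. (2026) obtain accelerated proximal rates by lifting to transport maps. Earlier methods for (1) include MWGraD (Nguyen et al., 2025) and its accelerated flow (Nguyen et al., 2026). Proposition 5.4 uses a case of the Pythagorean inequality for reverse information projections (Csiszár & Matúš, 2003), which we prove directly.

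*Table 1. Parts of the original proof and their replacements.*

| Purpose | Nguyen (2026) | This paper |
|---|---|---|
| One-step inequality | dual weights, complementary slackness | quadratic growth |
| Level set | separate induction on each objective | $c_k=1$ |
| Convex rate | auxiliary points and an energy | $c_k=1-1/t_{k+1}$ |
| Linear rate | other auxiliary points and a second energy | $c_k=1-\theta$ |
| Validity of the dual update | Sion's theorem, Danskin's formula | quadratic growth |
| Explicit linear bound | Fan's minimax theorem, Talagrand's inequality, narrow compactness | quadratic growth |
| Closedness of the cone | Rockafellar's theorem on cyclic monotonicity | Brenier's theorem, needed anyway |

## 3. Setting

**Notation.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $\mathcal W_2$ for the 2-Wasserstein distance, and $\Delta_K$ for the unit simplex. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $\mathcal L^2(\nu)=\mathcal L^2(\nu;\mathbb R^d)$. We abbreviate "lower semicontinuous" to lsc.

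**Objectives.** Adding a constant to $V_i$ changes neither (1) nor the algorithms, so we normalize $\pi_i=e^{-V_i}$. Then $G_i(\mu)=\int V_i\,d\mu+H(\mu)\ge0$. Here $H(\mu)=\int\mu\log\mu$ if $\mu$ has a density, and $H(\mu)=+\infty$ otherwise.

**Pareto optimality and merit function.** The weakly Pareto set $\mathcal P^*$ consists of those $\mu\in\mathcal P_2$ that no $\rho\in\mathcal P_2$ improves strictly in every objective. The merit function is

$$u_0(\mu)=\sup_{\rho\in\mathcal P_2}\min_i\big[G_i(\mu)-G_i(\rho)\big].\tag{2}$$

**Pareto radius.** For an initial measure $\mu_0$, put $\mathcal S_0=\{\rho\in\mathcal P_2:G_i(\rho)\le G_i(\mu_0)\ \forall i\}$ and

$$R=\sup_{\rho\in\mathcal P^*\cap\mathcal S_0}\mathcal W_2^2(\mu_0,\rho).\tag{3}$$

The hypotheses are those of Nguyen (2026).

**Assumption 3.1.**

- **(A1)** Every $e^{-V_i}$ is integrable, $\nabla V_i$ is $L$-Lipschitz, and $V_i$ is $m$-strongly convex, where $L>0$ and $0\le m\le L$. The value $m=0$ is the convex case.
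- **(A2)** $\nu=\mu_0\in\mathcal P_2$ has a density, and $H(\mu_0)<\infty$.
- **(A3)** $R<\infty$, and for each $\rho\in\mathcal S_0$ there is $\rho^*\in\mathcal P^*$ with $G_i(\rho^*)\le G_i(\rho)$ for all $i$.

**Hilbert-space lifting.** Let $\mathcal K_\nu$ be the set of $X\in\mathcal L^2(\nu)$ such that $X\in\partial\varphi$ holds $\nu$-a.e. for some proper lsc convex $\varphi$. Define

$$\tilde F_i(X)=\int V_i(X)\,d\nu,\qquad \tilde H(X)=\begin{cases}H(X_\#\nu),&X\in\mathcal K_\nu,\\+\infty,&X\notin\mathcal K_\nu,\end{cases}\qquad\tilde G_i=\tilde F_i+\tilde H,$$

and let $\mathcal D=\{\tilde H<\infty\}$. We use four textbook facts.

- **(F1)** For each $\rho\in\mathcal P_2$, exactly one $Z_\rho\in\mathcal K_\nu$ pushes $\nu$ to $\rho$. It is the only map $X$ with $X_\#\nu=\rho$ and $\|X-\mathrm{Id}\|=\mathcal W_2(\nu,\rho)$ (Brenier, 1991; Villani, 2003, Theorem 2.12).
- **(F2)** For $X_0,X_1\in\mathcal K_\nu$, the function $s\mapsto H\big(((1-s)X_0+sX_1)_\#\nu\big)$ is convex on $[0,1]$ (Ambrosio et al., 2005, Proposition 9.3.9).
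- **(F3)** $\mathrm{KL}(\cdot\|\pi)$ is lsc for narrow convergence, and hence for $\mathcal W_2$ (Ambrosio et al., 2005, Lemma 9.4.3).
- **(F4)** A proper lsc $\ell$-strongly convex function $f$ on a Hilbert space, $\ell>0$, has a unique minimizer $X$ (Bauschke & Combettes, 2017, Corollary 11.17). It has *quadratic growth*: $f(X)+\frac\ell2\|W-X\|^2\le f(W)$ for all $W$.

For the last inequality, divide $0\le s[f(W)-f(X)]-\frac\ell2s(1-s)\|W-X\|^2$ by $s$ and let $s\downarrow0$. The next lemma is proved in Appendix A.

**Lemma 3.2 (The lifted problem).** *Assume (A1)–(A2).*

*(a) $\tilde F_i$ is finite and continuous, and for all $X,Y\in\mathcal L^2(\nu)$,*

$$\tfrac m2\|X-Y\|^2\le\tilde F_i(X)-\tilde F_i(Y)-\langle\nabla V_i\circ Y,X-Y\rangle\le\tfrac L2\|X-Y\|^2.\tag{4}$$

*(b) $\tilde H$ is proper, convex and lsc on $\mathcal L^2(\nu)$, and $\mathrm{Id}\in\mathcal D$.*

## 4. Multiobjective Wasserstein accelerated proximal gradient methods

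**Proximal step.** Given $X^k\in\mathcal D$ and $Y^k\in\mathcal L^2(\nu)$, put $g_i=\nabla V_i\circ Y^k$ and

$$\psi_i(W)=\tilde F_i(Y^k)+\langle g_i,W-Y^k\rangle+\tilde H(W)-\tilde G_i(X^k).$$

The next iterate $X^{k+1}$ minimizes

$$\Phi(W)=\Psi(W)+\tfrac L2\|W-Y^k\|^2,\qquad\Psi=\max_i\psi_i.\tag{5}$$

**Dual update.** For $\lambda\in\Delta_K$, let $\Phi_\lambda=\sum_i\lambda_i\psi_i+\frac L2\|\cdot-Y^k\|^2$ on $\mathcal D$, and $\Phi_\lambda=+\infty$ elsewhere. Denote its minimizer by $X_\lambda$ and its minimum by $q(\lambda)$. Algorithm 1 of Nguyen (2026) maximizes $q$ and takes the corresponding $X_\lambda$ as the next iterate. The two descriptions agree, as Appendix B shows.

**Lemma 4.1.** *Under (A1)–(A2), $\Phi$ has a unique minimizer $X^{k+1}\in\mathcal D$, and*

$$\Phi(X^{k+1})+\tfrac L2\|X^{k+1}-W\|^2\le\Phi(W)\qquad(W\in\mathcal D).\tag{6}$$

*Moreover, $q$ attains its maximum on $\Delta_K$, and $X_\lambda=X^{k+1}$ for every maximizer $\lambda$.*

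**The algorithms.** Start from $X^{-1}=X^0=\mathrm{Id}$, take $Y^k=X^k+\gamma_k(X^k-X^{k-1})$, and set $\mu_k=X^k_\#\nu$.

- **MWAPG-C** uses $\gamma_k=(t_k-1)_+/t_{k+1}$, where $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$.
- **MWAPG-SC**, for $m>0$, uses $\gamma_k=\frac{1-\theta}{1+\theta}$, where $\theta=\sqrt{m/L}$.

The definition of $t_k$ gives $t_1=1$, $t_{k+1}^2-t_{k+1}=t_k^2$ and $t_{k+1}\ge t_k+\frac12$. Hence $t_k\ge\frac{k+1}2$ for $k\ge1$, and $0\le\gamma_k\le1$ for both methods.

## 5. Convergence analysis

Fix a comparison map $Z\in\mathcal D$ and measure everything relative to it:

$$\sigma_k=\min_i\big[\tilde G_i(X^k)-\tilde G_i(Z)\big],\qquad x_k=X^k-Z,\qquad y_k=Y^k-Z.$$

For arbitrary parameters $c_{-1},c_0,c_1,\dots\in[0,1]$, define

$$e_k=x_k-c_{k-1}x_{k-1},\qquad E_k=\sigma_k+\tfrac L2\|e_k\|^2.$$

The algorithm does not depend on these parameters, so we may apply several choices to the same run.

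**Lemma 5.1 (One-step inequality).** *Under (A1)–(A2), for every $k\ge0$,*

$$E_{k+1}\le c_k\sigma_k+\tfrac L2\|y_k-c_kx_k\|^2-\tfrac m2(1-c_k)\|y_k\|^2.\tag{7}$$

*Consequently:*

*(a) both methods satisfy $\sigma_k\le\sigma_0$;*

*(b) MWAPG-C satisfies $\sigma_k\le L\|x_0\|^2/(2t_k^2)$ for $k\ge1$;*

*(c) MWAPG-SC satisfies $\sigma_k\le(1-\theta)^k\big[\sigma_0+\frac m2\|x_0\|^2\big]$.*

In each case, one identity turns (7) into $E_{k+1}\le c_kE_k$ (Appendix C):

| Part | $c_k$ | $y_k-c_kx_k$ |
|---|---|---|
| (a) | $1$ | $\gamma_ke_k$ |
| (b), $k\ge1$ | $1-1/t_{k+1}$ | $\sqrt{c_k}\,e_k$ |
| (c) | $1-\theta$ | $c_ke_k+(1-c_k)\,\theta y_k$ |

Part (a) tells us which comparison maps matter in (2), and parts (b) and (c) bound the gap to them. This gives the main theorem (Appendix D).

**Theorem 5.2 (Accelerated rates; Nguyen, 2026).** *Let Assumption 3.1 hold.*

*(a) For MWAPG-C,*

$$u_0(\mu_k)\le\frac{LR}{2t_k^2}\le\frac{2LR}{(k+1)^2}\qquad(k\ge1).$$

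*(b) If $m>0$, then for MWAPG-SC,*

$$u_0(\mu_k)\le(1-\theta)^k\Big[u_0(\mu_0)+\frac m2R\Big]\qquad(k\ge0).$$

One more use of (F4) recovers the explicit linear bound, which is Corollary 5.5 of Nguyen (2026). The proof is in Appendix E.

**Corollary 5.3.** *Assume (A1)–(A2) with $m>0$, and let $M=\max_i\mathrm{KL}(\mu_0\|\pi_i)$. Then (A3) holds with $R\le2M/m$, and MWAPG-SC satisfies $u_0(\mu_k)\le2M(1-\theta)^k$.*

In fact, (A3) does not require strong convexity (Appendix F).

**Proposition 5.4.** *(A1) and (A2) imply (A3). Hence Theorem 5.2 holds under (A1)–(A2) alone.*

*Remark 5.5.* The same recursion covers the monotone and inexact variants of the method (Nguyen, 2026, Theorems 5.7 and 5.8). Appendix G gives the changes.

## 6. Conclusion

Both rates of MWAPG, and the level-set property behind their constants, follow from one inequality with a free parameter. For $K=1$, Appendix C is a short proof of the classical accelerated rates. Passing to several objectives adds only the choice of an index in Step 1, the case $c_k=1$, and the brief argument of Appendix D. The range of the theorem is unchanged in one important respect: the targets must still be log-concave.

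## A. Proof of Lemma 3.2

**(a) The potential energies.** By (A1), $V_i$ grows at most quadratically and $\nabla V_i$ at most linearly, so all terms in (4) are finite. Inequality (4) is the integral against $\nu$ of the same inequality for $V_i$ on $\mathbb R^d$. It implies continuity.

**(b) The entropy.** A convex combination of subgradients is a subgradient of the same combination of functions. Thus $\mathcal K_\nu$ is convex, and $\tilde H$ is convex by (F2).

The coupling $(X,X')_\#\nu$ shows that $\mathcal W_2(X_\#\nu,X'_\#\nu)\le\|X-X'\|$. By (F1),

$$\mathcal K_\nu=\{X:\|X-\mathrm{Id}\|=\mathcal W_2(\nu,X_\#\nu)\},$$

so $\mathcal K_\nu$ is closed. On this set $\tilde H(X)=G_1(X_\#\nu)-\tilde F_1(X)$, which is never $-\infty$ and is lsc by (F3) and (a). Finally, $\tilde H(\mathrm{Id})<\infty$ by (A2). ∎

## B. The subproblem: proof of Lemma 4.1

Each of $\Phi$ and $\Phi_\lambda$ is the sum of $\tilde H$, a continuous convex function and $\frac L2\|\cdot-Y^k\|^2$. So (F4) applies to both, and gives $X^{k+1}$, $X_\lambda$ and (6).

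The function $q$ is an infimum of affine functions of $\lambda$. It is therefore upper semicontinuous and has a maximizer on $\Delta_K$. Let $\lambda$ be any maximizer, fix $i$, and put

$$\delta=\psi_i(X_\lambda)-\sum_j\lambda_j\psi_j(X_\lambda),\qquad v=g_i-\sum_j\lambda_jg_j.$$

Let $\lambda^s$ be the point a fraction $s\in(0,1]$ of the way from $\lambda$ to the $i$-th vertex. The entropy cancels in $\psi_i-\sum_j\lambda_j\psi_j$, so for $W\in\mathcal D$,

$$\begin{aligned}\Phi_{\lambda^s}(W)&=\Phi_\lambda(W)+s\delta+s\langle v,W-X_\lambda\rangle\\&\ge q(\lambda)+\tfrac L2\|W-X_\lambda\|^2+s\delta+s\langle v,W-X_\lambda\rangle\ \ge\ q(\lambda)+s\delta-\tfrac{s^2}{2L}\|v\|^2.\end{aligned}$$

Since $q(\lambda^s)\le q(\lambda)$, letting $s\downarrow0$ gives $\delta\le0$. This holds for every $i$, so $\Phi(X_\lambda)=\Phi_\lambda(X_\lambda)\le\Phi_\lambda(W)\le\Phi(W)$ for all $W$. Hence $X_\lambda=X^{k+1}$. ∎

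## C. Proof of the one-step inequality (Lemma 5.1)

*Step 1 (the inequality).* By (4), every $W\in\mathcal D$ satisfies

$$\Psi(W)+\tfrac m2\|W-Y^k\|^2\le\max_i\big[\tilde G_i(W)-\tilde G_i(X^k)\big]\le\Phi(W).$$

The middle term equals $0$ at $W=X^k$ and $-\sigma_k$ at $W=Z$. At $W=X^{k+1}$ it is at least $\sigma_{k+1}-\sigma_k$, as one sees from an index $i$ attaining the minimum in $\sigma_k$. Therefore

$$\Psi(X^k)\le0,\qquad\Psi(Z)\le-\sigma_k-\tfrac m2\|y_k\|^2,\qquad\sigma_{k+1}-\sigma_k\le\Phi(X^{k+1}).\tag{8}$$

Take $W=c_kX^k+(1-c_k)Z\in\mathcal D$, so that $X^{k+1}-W=e_{k+1}$ and $Y^k-W=y_k-c_kx_k$. By (8), (6) and the convexity of $\Psi$,

$$\begin{aligned}E_{k+1}-\sigma_k&\le\Phi(X^{k+1})+\tfrac L2\|X^{k+1}-W\|^2\ \le\ \Phi(W)\\&\le-(1-c_k)\big(\sigma_k+\tfrac m2\|y_k\|^2\big)+\tfrac L2\|y_k-c_kx_k\|^2.\end{aligned}$$

This is (7). Below we use $\sigma_k\le E_k$. Iterating $E_{k+1}\le c_kE_k$ requires only $c_k\ge0$, so the sign of $E_k$ does not matter.

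*Step 2 ($c_k=1$).* Here $y_k-x_k=\gamma_ke_k$ with $0\le\gamma_k\le1$, so (7) gives $E_{k+1}\le E_k$. Since $e_0=0$, we have $E_0=\sigma_0$. This proves (a).

*Step 3 ($c_k=1-1/t_{k+1}=t_k^2/t_{k+1}^2$ for $k\ge0$).* Since $c_0=0$ and $y_0=x_0$, (7) gives $E_1\le\frac L2\|x_0\|^2$. For $k\ge1$,

$$t_{k+1}(y_k-c_kx_k)=x_k+(t_k-1)(x_k-x_{k-1})=t_ke_k,$$

so (7) gives $E_{k+1}\le c_kE_k$. Hence $t_k^2E_k\le E_1$, which proves (b).

*Step 4 ($c_k=1-\theta$).* The momentum rule reads $(1+\theta)y_k=x_k+e_k$. Multiplying by $1-\theta$ gives

$$y_k-(1-\theta)x_k=(1-\theta)e_k+\theta\,(\theta y_k).$$

By convexity of $\|\cdot\|^2$ and $L\theta^2=m$,

$$\tfrac L2\|y_k-c_kx_k\|^2\le(1-\theta)\tfrac L2\|e_k\|^2+\theta\,\tfrac m2\|y_k\|^2.$$

So (7) gives $E_{k+1}\le(1-\theta)E_k$. Since $e_0=\theta x_0$, we have $E_0=\sigma_0+\frac m2\|x_0\|^2$. This proves (c). ∎

## D. Proof of Theorem 5.2

Fix $k$ and write $\sigma_j(\rho)=\min_i[G_i(\mu_j)-G_i(\rho)]$. Since $\sigma_k(\mu_k)=0$, the supremum $u_0(\mu_k)=\sup_\rho\sigma_k(\rho)$ may be restricted to those $\rho$ with $\sigma_k(\rho)\ge0$. For such $\rho$ we have $Z_\rho\in\mathcal D$. Lemma 5.1(a) then gives $\sigma_0(\rho)\ge0$, that is, $\rho\in\mathcal S_0$.

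Replacing $\rho$ by the measure $\rho^*$ from (A3) does not decrease $\sigma_k(\rho)$, so we may assume $\rho\in\mathcal P^*\cap\mathcal S_0$. With $Z=Z_\rho$, (F1) gives $\|x_0\|^2=\mathcal W_2^2(\mu_0,\rho)\le R$, and (2) gives $\sigma_0\le u_0(\mu_0)$. Parts (b) and (c) of Lemma 5.1, with $t_k\ge\frac{k+1}2$, now give the two claims. ∎

## E. Proof of Corollary 5.3

For $\rho\in\mathcal S_0$, the function $J=\max_i[\tilde G_i-G_i(\rho)]$ is proper, lsc and $m$-strongly convex, and $J(Z_\rho)=0$. By (F4) it has a minimizer $X$. The measure $\rho^*=X_\#\nu$ satisfies $G_i(\rho^*)\le G_i(\rho)$ for all $i$. It lies in $\mathcal P^*$, because a measure $\rho'$ that improved every objective strictly would have $J(Z_{\rho'})<J(X)$.

If $\rho$ itself lies in $\mathcal P^*$, then $J\ge0$, so $Z_\rho$ is the minimizer. Quadratic growth and $G_i\ge0$ give

$$\tfrac m2\mathcal W_2^2(\mu_0,\rho)=\tfrac m2\|\mathrm{Id}-Z_\rho\|^2\le J(\mathrm{Id})\le M.$$

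Thus (A3) holds with $\frac m2R\le M$. Also $u_0(\mu_0)\le M$, again because $G_i\ge0$. Apply Theorem 5.2(b). ∎

For $K=1$, the last display is the familiar derivation of Talagrand's inequality from displacement convexity (cf. Otto & Villani, 2000).

## F. Assumption (A3): proof of Proposition 5.4

*Step 1 (geometric means).* Following Nguyen (2026), for $\lambda\in\Delta_K$ put $V_\lambda=\sum_i\lambda_iV_i$, $N_\lambda=\int e^{-V_\lambda}$ and $\pi_\lambda=e^{-V_\lambda}/N_\lambda$. Pointwise, $\min_i\pi_i\le e^{-V_\lambda}\le\sum_i\pi_i$. Hence $\pi_\lambda\le C\sum_i\pi_i$, where $C^{-1}=\int\min_i\pi_i>0$.

Log-concave densities have finite moments of all orders (Saumard & Wellner, 2014). So the second moments of the $\pi_\lambda$ are bounded uniformly in $\lambda$. For every $\rho\in\mathcal P_2$,

$$G_i(\rho)=\mathrm{KL}(\rho\|\pi_\lambda)+\int(V_i-V_\lambda)\,d\rho-\log N_\lambda.\tag{9}$$

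Averaging (9) with weights $\lambda_i$ shows that $\pi_\lambda$ minimizes $\sum_i\lambda_iG_i$. Thus $\pi_\lambda\in\mathcal P^*$.

*Step 2 (domination).* Let $\rho\in\mathcal P_2$ have $H(\rho)<\infty$. The function

$$\lambda\mapsto\mathrm{KL}(\rho\|\pi_\lambda)=H(\rho)+\int V_\lambda\,d\rho+\log N_\lambda$$

is continuous on $\Delta_K$ by dominated convergence. At a minimizer $\lambda$, its one-sided derivative towards the $i$-th vertex is nonnegative:

$$\int(V_i-V_\lambda)\,d\rho-\int(V_i-V_\lambda)\,d\pi_\lambda\ge0.$$

The integrable bound $|V_i-V_\lambda|\sum_j\pi_j$ justifies differentiating under the integral. Applying (9) to $\rho$ and to $\pi_\lambda$, we obtain

$$G_i(\rho)-G_i(\pi_\lambda)\ge\mathrm{KL}(\rho\|\pi_\lambda)\ge0\qquad\text{for all }i.\tag{10}$$

So $\rho^*=\pi_\lambda$ has the property required in (A3).

*Step 3 (radius).* If also $\rho\in\mathcal P^*$, then (10) forces $\mathrm{KL}(\rho\|\pi_\lambda)=0$, so $\rho=\pi_\lambda$. Hence $R\le\sup_\lambda\mathcal W_2^2(\mu_0,\pi_\lambda)$, which is finite by Step 1. ∎

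## G. Monotone and inexact variants

**Monotone steps.** Write $P^{k+1}$ for the minimizer of $\Phi$, and let $P^0=X^0$. The monotone methods set $X^{k+1}=P^{k+1}$ if no objective increases, and $X^{k+1}=X^k$ otherwise. In the convex and strongly convex cases respectively, they extrapolate by

$$Y^k=X^k+\tfrac{t_k}{t_{k+1}}(P^k-X^k)+\tfrac{(t_k-1)_+}{t_{k+1}}(X^k-X^{k-1}),\qquad(1+\theta)Y^k=X^k+P^k-(1-\theta)X^{k-1}.$$

Redefine $e_k=P^k-Z-c_{k-1}x_{k-1}$. The bound $\sigma_{k+1}-\sigma_k\le\Phi(P^{k+1})$ survives a rejection, since its left side is then zero and its right side is positive. So Step 1 of Appendix C gives (7), with $P^{k+1}$ in the role of the minimizer.

The identities $t_{k+1}(y_k-c_kx_k)=t_ke_k$ and $(1+\theta)y_k=x_k+e_k$ of Steps 3 and 4 hold for the new $e_k$. Part (a) of Lemma 5.1 holds by monotonicity. Theorem 5.2 follows unchanged.

**Inexact steps.** Suppose that $X^{k+1}\in\mathcal D$ satisfies (6) up to an additive error $\eta_k\ge0$, with $S=\sum_k\eta_k<\infty$. An $(\varepsilon_k,\delta_k)$-solution in the sense of Nguyen (2026) satisfies (6) for some $\Phi_\lambda$ up to $\varepsilon_k$, and has $\Phi(X^{k+1})=\Phi_\lambda(X^{k+1})+\delta_k$. Since $\Phi_\lambda\le\Phi$, it qualifies with $\eta_k=\varepsilon_k+\delta_k$.

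The right side of (7) now gains $\eta_k$. The three bounds of Lemma 5.1 therefore gain, respectively,

$$S,\qquad t_k^{-2}\sum_{j<k}t_{j+1}^2\eta_j,\qquad\sum_{j<k}(1-\theta)^{k-1-j}\eta_j.$$

In Appendix D, the measure $\rho$ then lies in $\mathcal S_S=\{\rho\in\mathcal P_2:G_i(\rho)\le G_i(\mu_0)+S\ \forall i\}$, and (10) supplies $\rho^*$. Let $R_S$ be the supremum in (3) taken over $\mathcal P^*\cap\mathcal S_S$; it is finite by Appendix F. Parts (a) and (b) of Theorem 5.2 hold with $R_S$ in place of $R$, and with the second and third error terms added, respectively. ∎
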